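\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Sh}{\widehat S}
\newcommand{\eps}{\varepsilon}

\title{The Two-Sample Scan Statistic under an Empirical Time Transformation: Finite-Sample Calibration and the Exact Range of the Gumbel Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scan statistic of $n_1$ case events after time has been transformed by the empirical distribution function of $n_0$ control events. Duwage and Wu (2026) stated a Gumbel limit for the oracle version, in which the control distribution is known, over a restricted range of window sizes $\omega$. They left the empirical version open.

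We prove a second-order approximation to the null distribution of the empirical version. Its error bound is nonasymptotic, with absolute constants, and places no restriction on $n_1/n_0$. It gives closed-form $p$-values with relative error $O\{\omega+\log(1/\omega)/\min(n_0,n_1)\}$. As $\omega\to0$, a Gumbel limit exists if and only if $n_1\omega/\log(1/\omega)+n_1/n_0\to\infty$. When the oracle statistic has a Gumbel limit, its critical values remain valid for the empirical statistic if and only if $n_1\log(1/\omega)/n_0\to0$. With equal sample sizes, their Type~I error tends to one.
\end{abstract}

\section{Introduction}

A scan test declares a cluster when some window of a given size contains too many events. Its calibration requires the distribution of a maximum of strongly dependent counts; see \citet{GNW} for a general account.

This distribution is well understood when counts in disjoint intervals are independent. \citet{Janson} gave sharp bounds for the Poisson process, and \citet{GN} and \citet{Haiman} treated i.i.d.\ discrete data. Poisson approximations with relative error bounds were proved by \citet{AGW} for Bernoulli trials and by \citet{FS} for exponential families. The constants in the latter bounds depend on the distribution and on the ratio of the threshold to the window length.

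When the total number of events is fixed, distant windows are also dependent. Exact formulas go back to \citet{Naus65} for uniform points, and to \citet{Sap} and \citet{Naus74} for binary sequences, but the general formulas are impractical in large samples. For uniform points, \citet{WN} proposed a simple tail approximation, \citet{Cressie} studied the asymptotic distribution, \citet{Loader} derived large-deviation approximations, and \citet{YML} expanded the discretization error at a fixed sample size.

In copy number variation (CNV) analysis, the case and control reads are modeled as nonhomogeneous Poisson processes with an unknown baseline \citep{SZ}. \citet{DW} proposed to transform the case locations by the empirical distribution function of the controls and then scan. Their Theorem~1 states a Gumbel limit when the \emph{true} control distribution is used, under conditions that force $(\log n_1)^3\ll n_1\omega\ll\sqrt{n_1}$. It gives no rate of convergence, and they leave the effect of the empirical transformation to future work.

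Our main contribution is a null distribution theory for the statistic that is actually computed, with the oracle statistic as the special case $n_0=\infty$. Theorem~\ref{thm:main} is a finite-sample Poisson approximation with an explicit second-order term and absolute constants. To our knowledge it is new even for the classical scan statistic of uniform points. Theorem~\ref{thm:gumbel} gives a necessary and sufficient condition for a Gumbel limit with shrinking windows, and contains the theorem of Duwage and Wu. Theorem~\ref{thm:oracle} determines how many controls are needed before the empirical transformation can be ignored.

Several ingredients are borrowed. Our Poisson mean is the hypergeometric form of the formula of \citet{WN}. Declumping by the ballot theorem follows \citet{AGW}, and the reflection argument for two adjacent windows is classical \citep{Naus74,GNW}. We compare conditioned and independent samples through their likelihood ratio, as in \citet{DF}. Counts of one sample between order statistics of another were studied by \citet{HR}. The new steps are the estimates that hold uniformly in all parameters and the evaluation of the dependence between distant clusters.

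Section~2 sets up the problem and proves the three theorems. Section~3 describes their consequences for the CNV analysis of Duwage and Wu, and Section~4 discusses their scope.

\section{Methodology}

\subsection{Problem formulation}

We work under the null hypothesis of proportional intensities and condition on the sample sizes. The controls $X_1,\dots,X_{n_0}$ and the cases $Y_1,\dots,Y_{n_1}$ are then i.i.d.\ with a continuous distribution function $F_X$. Let $\widehat F_X$ be the empirical distribution function of the controls, and put $V_j=\widehat F_X(Y_j)$ and $U_j=F_X(Y_j)$. The empirical and oracle scan statistics are
\[
\Sh=\sup_u\#\{j:u\le V_j<u+\omega\},\qquad S=\sup_u\#\{j:u\le U_j<u+\omega\}.
\]
Rounding $\omega$ up to a multiple of $1/n_0$ does not change $\Sh$. We therefore assume throughout that $r=n_0\omega$ is a positive integer. Write
\[
N=n_0+n_1,\quad p=\frac{n_1}{N},\quad q=\frac{n_0}{N},\quad \kappa=\frac{n_1}{n_0},\quad n_e=\frac{n_0n_1}{N},\quad \mu=n_1\omega,\quad \ell=\log\frac1\omega .
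\]
The effective sample size $n_e$ lies between $\min(n_0,n_1)/2$ and $\min(n_0,n_1)$.

Order the pooled sample, and let $\xi_i=1$ if its $i$th point is a case and $\xi_i=0$ otherwise. Then $(\xi_1,\dots,\xi_N)$ is uniform on the binary sequences with $n_1$ ones. For $1\le k\le n_1$, we have $\Sh\ge k$ exactly when some stretch of the pooled sample contains $k$ cases and at most $r-1$ controls. Hence, with $w=k+r-1$,
\begin{equation}\label{dual}
\{\Sh\ge k\}=\Big\{\max_{0\le i\le N-w}T_i\ge k\Big\},\qquad T_i=\xi_{i+1}+\dots+\xi_{i+w}.
\end{equation}
The variable $T=T_0$ is hypergeometric with mean $wp$. Define
\[
L=\frac Nw,\qquad d=k-wp,\qquad h=P(T=k),\qquad H=P(T\ge k),
\]
and
\begin{equation}\label{Lambda}
\Lambda=(Ld-1)h+2H,\qquad \eps=\frac{d^2}{n_e}.
\end{equation}
In the proofs we also use
\[
\sigma^2=wpq=\frac{n_e}{L},\qquad z=\frac{d^2}{kq},\qquad \zeta=\frac{k}{n_1}+\eps^2 .
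\]
All of these depend on $k$, and we add a subscript when needed. Direct calculation gives $\eps=zk/n_1$ and
\begin{equation}\label{ids}
d=q(k-\mu)+p,\qquad d\le kq=\sigma^2+qd\le d+n_e\omega,\qquad \frac1L=\omega+\frac{d-1}{n_0}\le\omega+\frac{k}{n_1}.
\end{equation}

\begin{definition}
A threshold $k\in\{1,\dots,n_1\}$ is \emph{regular} if $L>2$ and $H<1/8$.
\end{definition}

We allow $n_0=\infty$, which means that $\Sh=S$ and
\[
p=\kappa=0,\quad q=1,\quad n_e=n_1,\quad L=1/\omega,\quad d=k-\mu,\quad \sigma^2=\mu,\quad T\sim\operatorname{Bin}(n_1,\omega).
\]
These are the limits as $n_0\to\infty$ with $n_1$ and $k$ fixed and $r=\lceil n_0\omega\rceil$. In this limit $\Sh\to S$ almost surely, because $V_j\to U_j$ and no two $U_j$ are exactly $\omega$ apart. Our finite-sample bounds have absolute constants and assume only strict inequalities on $L$, $d$ and $H$. It therefore suffices to prove them for finite $n_0$.

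In Section~\ref{sec:finite}, $C$, $c$ and the constants in $O(\cdot)$ are absolute and positive. In later sections they may depend on the sequence of parameters considered.

\subsection{A finite-sample approximation}\label{sec:finite}

The first lemma collects three published results.

\begin{lem}\label{lem:cited}
\begin{enumerate}
\item[(a)] \emph{\citep[Theorem 1.2]{BJ}} Let $A_1,\dots,A_m$ be increasing events for $(\xi_1,\dots,\xi_N)$. The probability that they are guaranteed by the values on $m$ pairwise disjoint sets of coordinates is at most $\prod_iP(A_i)$.
\item[(b)] \emph{\citep[Theorem 4]{Hoeffding}} The expectation of a convex function of $T$ is at most its expectation under $\operatorname{Bin}(w,p)$. In particular, Bernstein's bound holds: $P(T-wp\ge y)\le\exp\{-y^2/(2\sigma^2+2y)\}$ for $y>0$.
\item[(c)] \emph{(Ballot theorem; \citealp{Takacs})} If $w$ exchangeable integer-valued variables are each at most $1$ and have a fixed sum $s$, then all their partial sums are positive with probability $s_+/w$.
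\end{enumerate}
\end{lem}

Part (a) is published for $m=2$. The general case follows by induction, since the disjoint occurrence of increasing events is an increasing event.

\begin{lem}\label{lem:local}
Let $B(M,j;u)=\binom Mj u^j(1-u)^{M-j}$ and $s^2=Mu(1-u)>0$. If $j=Mu+y$ with $|y|\le s^2/2$, then
\begin{equation}\label{locbin}
\log B(M,j;u)=-\frac12\log(2\pi s^2)-\frac{y^2}{2s^2}+O\Big(\frac{1+|y|}{s^2}+\frac{|y|^3}{s^4}\Big).
\end{equation}
If $L>2$ and $0<d<\sigma^2/2$, then
\begin{equation}\label{lochyp}
\log h=-\frac12\log(2\pi\sigma^2)-\frac{d^2}{2\sigma^2}+O\Big(\frac{1+d}{\sigma^2}+\frac{d^3}{\sigma^4}+\frac1L+\eps\Big).
\end{equation}
\end{lem}

\begin{proof}
Both $j$ and $M-j$ are at least $s^2/2$. By Stirling's formula,
\[
\log B(M,j;u)=-\frac12\log\frac{2\pi j(M-j)}{M}-j\log\frac{j}{Mu}-(M-j)\log\frac{M-j}{M(1-u)}+O(s^{-2}).
\]
Taylor expansion in $y$ gives \eqref{locbin}. For \eqref{lochyp}, apply \eqref{locbin} to each factor of
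$h=B(w,k;p)B(N-w,n_1-k;p)/B(N,n_1;p)$.
\end{proof}

The next lemma controls a single window without any asymptotic assumption.

\begin{lem}\label{lem:one}
If $L>2$ and $d>0$, then
\begin{equation}\label{tail}
H\le e^{-z/4},\qquad H\le dh/z,\qquad dh\le2(z+4)e^{-z/4}.
\end{equation}
If $k$ is regular, then
\begin{equation}\label{reg}
d\ge\tfrac14,\quad H\le4dh,\quad z\ge\tfrac1{40},\quad L\le4/\omega,\quad Ldh\le\Lambda\le(L+8)dh\le5Ldh .
\end{equation}
\end{lem}

\begin{proof}
Let $g(j)=j(n_0-w+j)P(T=j)$. Then $g(j+1)=(n_1-j)(w-j)P(T=j)$, so $g(j)-g(j+1)=N(j-wp)P(T=j)$. Summing over $j\ge k$ gives
\[
G:=E[T-wp;\,T\ge k]=kqh\Big(1-\frac{r-1}{n_0}\Big).
\]
If $L>2$ and $d>0$, then $(r-1)/n_0=1/L-d/n_0<1/2$. Hence $kqh/2\le G\le kqh$. Since $dH\le G$, we get $H\le dh/z$. By \eqref{ids}, $\sigma^2+d\le2kq$, so Lemma~\ref{lem:cited}(b) gives $P(T-wp\ge y)\le e^{-yd/(4kq)}$ for $y\ge d$. Thus $H\le e^{-z/4}$ and, by integration, $G\le(d+4kq/d)e^{-z/4}$. This proves \eqref{tail}.

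Now let $k$ be regular, and put $\eta=h/H\in(0,1]$. The hypergeometric mass function is log-concave, and hence so is its tail. Therefore, for $i\ge0$,
\[
P(T\ge k+i)\le H(1-\eta)^i,\qquad P(T\ge k-i)(1-\eta)^i\le H .
\]
The first inequality gives $E(T-k)_+\le H/\eta\le1/(8\eta)$. The second gives $P(T<k-i)\ge1-2H\ge3/4$ for $0\le i\le1/(2\eta)$, so $E(k-T)_+\ge3/(8\eta)$. Subtracting, we obtain $d\ge1/(4\eta)$. Hence $d\ge1/4$ and $H\le4dh$.

Next, $kqh/2\le G\le dH+H/\eta\le5dH\le20d^2h$, so $z\ge1/40$. Also $1/L=(r-1+d)/n_0\ge\omega/4$. The bounds on $\Lambda$ follow from $h\le H\le4dh$.
\end{proof}

Call an index $i$ \emph{high} if $T_i\ge k$. Call $t\ge w$ a \emph{start} if $t$ is high and none of $t-w,\dots,t-1$ is high. This event depends only on the $2w$ labels $\xi_{t-w+1},\dots,\xi_{t+w}$. Let
\[
\alpha=P(\text{some }i\in[0,w]\text{ is high}),\qquad \beta=w\,P(w\text{ is a start}).
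\]

\begin{lem}\label{lem:two}
If $k$ is regular, then $dh\le\beta\le\alpha\le10dh$ and $|\alpha+(L-2)\beta-\Lambda|\le LH^2$.
\end{lem}

\begin{proof}
Given $(T_0,T_w)$, the increments $T_i-T_{i-1}=\xi_{w+i}-\xi_i$, $1\le i\le w$, are exchangeable and at most $1$. Applying Lemma~\ref{lem:cited}(c) to them in reverse order, we get
\begin{equation}\label{ballot}
P(w\text{ is a start}\mid T_0,T_w)=\frac{(k-T_0)_+}{w}\,\mathbf 1\{T_w=k\}.
\end{equation}
Let $f(i,j)=P(T_0=i,T_w=j)$. Then $\beta=\sum_j(k-j)_+f(j,k)$.

Suppose that $(T_0,T_w)=(i,i')$ with $i,i'<k$, and that there is a first high index $\tau\in(0,w)$. Exchange $\xi_t$ and $\xi_{w+t}$ for every $\tau<t\le w$. This preserves $T_0+T_w$ and reverses the signs of the increments after $\tau$. The new sequence therefore has $(T_0,T_w)=(i+i'-k,k)$. Conversely, in any sequence with these values, $T_t-T_0$ reaches $k-i$ at a first time $\tau<w$, and the same exchange inverts the map. Exactly $(k-1-j)_+$ pairs $i,i'<k$ satisfy $i+i'-k=j$. Hence
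\[
\alpha=2H-J+\sum_j(k-1-j)_+f(j,k),\qquad J=P(T_0\ge k,\,T_w\ge k).
\]
Since $2H-J\ge h$, this shows that $\beta\le\alpha$.

Put
\[
\beta_0=\sum_j(k-j)f(j,k)=h\Big(k-\frac{w(n_1-k)}{N-w}\Big)=\frac{Ldh}{L-1}.
\]
For fixed $s$, $f(i,s-i)$ is proportional to $\binom wi\binom w{s-i}$, which is symmetric and unimodal in $i$. Thus $f(i,k+j-i)\ge f(j,k)$ for $k\le i\le j$. Together with Lemma~\ref{lem:cited}(a), this gives
\[
\sum_{j\ge k}(j-k+1)f(j,k)\le J\le H^2 .
\]
It follows that
\[
0\le\beta-\beta_0\le H^2,\qquad -H^2\le\alpha-(2H-h+\beta_0)\le0 .
\]
The remaining claims follow from $\Lambda=2H-h+(L-1)\beta_0$, $dh\le\beta_0\le2dh$ and $H\le4dh$.
\end{proof}

Distant starts are dependent because the total number of cases is fixed. The next lemma evaluates this dependence.

\begin{lem}\label{lem:joint}
There is an absolute constant $c_0\in(0,1/64)$ with the following property. Suppose that $k$ is regular and $m^4\zeta\le c_0$. If $t_1,\dots,t_m\in[w,N-w]$ are at mutual distances at least $2w$, then
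\[
P(t_1,\dots,t_m\text{ are starts})=\Big(\frac\beta w\Big)^m\Big\{1-\binom m2\eps+O(m^4\zeta)\Big\}.
\]
\end{lem}

\begin{proof}
By \eqref{ids} and \eqref{reg}, every regular $k$ satisfies
\begin{equation}\label{small}
\frac1L=\frac{\sigma^2}{n_e}\le\zeta,\qquad \frac{1}{4n_e}\le\frac d{n_e}\le\zeta,\qquad \sigma^2\le40d^2 .
\end{equation}
In particular, $n_e\ge16$, and the event depends on $M=2mw\le N/2$ labels. Let $W$ be the sum of these labels minus $Mp$. Let $P^*$ be the law under which they are i.i.d.\ Bernoulli$(p)$. Their true law has density $\Psi(W)$ with respect to $P^*$, where
\[
\Psi(y)=\frac{B(N-M,(N-M)p-y;p)}{B(N,n_1;p)}.
\]
For $|y|\le\sqrt{n_e}$, \eqref{locbin} gives
\[
\log\Psi(y)=-\frac{y^2}{2n_e}+O\Big(\frac mL+\frac{1+|y|}{n_e}\Big).
\]
A binomial mode is within $1$ of the mean, so $\Psi\le C$ everywhere. Treating $|y|\le\sqrt{n_e}$ and $|y|>\sqrt{n_e}$ separately, we obtain, for all possible $y$,
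\begin{equation}\label{Psi}
\Psi(y)=1-\frac{y^2}{2n_e}+O\Big(\frac mL+\frac{1+|y|}{n_e}+\frac{y^4}{n_e^2}\Big).
\end{equation}

Under $P^*$ the $m$ starts are independent, with a common probability $\pi_*>0$, and \eqref{ballot} still holds. Let $D$ be a $\operatorname{Bin}(w,p)$ variable minus $wp$. Under $P^*$, conditionally on the $m$ starts, $W=md+D_1+\dots+D_m$. Here the $D_i$ are i.i.d., with density $(d-y)_+/E(d-D)_+$ relative to the law of $D$.

We have $E(d-D)_+\ge d$ and
\[
\big|E[D(d-D)_+]\big|=\big|E[D\{(d-D)_+-d\}]\big|\le\sigma^2 .
\]
Rosenthal's inequality, $d\ge1/4$ and \eqref{small} give $E|D|^j\le C(\sigma^2+\sigma^j)\le C\sigma^2d^{j-2}$ for $2\le j\le5$. Therefore
\[
|ED_1|\le\sigma^2/d,\qquad ED_1^2\le C\sigma^2,\qquad ED_1^4\le Cd^4 .
\]
The conditional moments of $W$ thus satisfy
\[
EW^2=m^2d^2+O(m^2\sigma^2),\qquad E|W|\le Cmd,\qquad EW^4\le Cm^4d^4 .
\]
Substituting in \eqref{Psi} and using \eqref{small}, we get
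\[
\psi_m:=\frac{P(t_1,\dots,t_m\text{ are starts})}{\pi_*^m}=1-\frac{m^2\eps}2+O(m^4\zeta).
\]
Since $(m^2\eps)^2\le m^4\zeta\le c_0$, for small $c_0$ we have $\log\psi_m=-m^2\eps/2+O(m^4\zeta)$. The same holds with $m=1$. Hence $\log(\psi_m/\psi_1^m)=-\binom m2\eps+O(m^4\zeta)$. Since $\pi_*\psi_1=\beta/w$, exponentiation gives the result.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n_0\le\infty$, all $n_1$ and $\omega$, and every regular $k$,
\begin{equation}\label{main}
\Big|P(\Sh<k)-\exp\Big(-\Lambda-\frac12\eps\Lambda^2\Big)\Big|\le Ce^{C\Lambda}\Lambda^2\Big(\frac k{n_1}+\eps^2\Big)
\end{equation}
and
\begin{equation}\label{crude}
1-e^{-\Lambda/20}\le P(\Sh\ge k)\le10\Lambda .
\end{equation}
For every $k$ with $L>2$, regular or not, $P(\Sh<k)\le e^{-LH/4}$.
\end{theorem}

\begin{proof}
There are $\lfloor L/2\rfloor\ge L/4$ disjoint stretches of $2w$ labels. Each contains a window with at least $k$ ones with probability $\alpha$. Apply Lemma~\ref{lem:cited}(a) to each of these events and the union of the preceding ones. By induction,
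\[
P(\Sh<k)\le(1-\alpha)^{\lfloor L/2\rfloor}\le e^{-L\alpha/4}.
\]
Since $\alpha\ge H$, the last assertion follows. From now on $k$ is regular. Then $\Lambda/5\le L\alpha\le10\Lambda$ by Lemmas~\ref{lem:one} and~\ref{lem:two}, which gives the lower bound in \eqref{crude}.

Let $K=\lceil L\rceil-1$. Let $E_0$ be the event that some index in $[0,w]$ is high. For $1\le j<K$, let $E_j$ be the event that $(jw,(j+1)w]\cap[0,N-w]$ contains a start. Put $Z=\sum_{j=0}^{K-1}\mathbf 1_{E_j}$. The first high index either lies in $[0,w]$ or is a start. Hence, by \eqref{dual} and inclusion--exclusion,
\begin{equation}\label{IE}
P(\Sh<k)=P(Z=0)=\sum_{m\ge0}\frac{(-1)^m}{m!}R_m,\qquad R_m=\sum P(E_{j_1}\cap\dots\cap E_{j_m}).
\end{equation}
The last sum is over ordered $m$-tuples of distinct indices, and $R_0=1$.

Two starts are more than $w$ apart, so each of the intervals contains at most one. Thus $R_1=\alpha+(L-2)\beta\le10\Lambda$, which gives the upper bound in \eqref{crude}. Lemma~\ref{lem:two} also gives
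\begin{equation}\label{R1}
|R_1-\Lambda|\le16\Lambda^2/L,\qquad |L\beta-\Lambda|\le C(1+\Lambda)\Lambda/L .
\end{equation}
We claim that, for all $m\ge2$,
\begin{equation}\label{Rm}
\Big|R_m-\Lambda^m\Big\{1-\binom m2\eps\Big\}\Big|\le C^m(1+\Lambda)\Lambda^m\zeta .
\end{equation}

A start is more than $w$ away from every earlier high index. So on $E_{j_1}\cap\dots\cap E_{j_m}$ there are high indices in the intervals $[j_iw,(j_i+1)w]$ whose windows are pairwise disjoint. Lemma~\ref{lem:cited}(a) gives
\begin{equation}\label{BK}
P(E_{j_1}\cap\dots\cap E_{j_m})\le\alpha^m .
\end{equation}
In particular, $R_m\le(10\Lambda)^m$. Since $m^2\eps\le1+m^4\zeta$, this proves \eqref{Rm} when $m^4\zeta>c_0$.

Suppose that $m^4\zeta\le c_0$, so that $L\ge5m$ by \eqref{small}. Call a tuple \emph{good} if its entries lie in $\{1,\dots,K-2\}$ and differ pairwise by at least $3$. There are at most $L^m$ tuples, and at least $(L-5m)^m\ge L^m(1-5m^2/L)$ of them are good. By \eqref{BK}, the other tuples contribute at most $5m^2(10\Lambda)^m/L$ to $R_m$.

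For a good tuple, $E_{j_1}\cap\dots\cap E_{j_m}$ is a disjoint union of $w^m$ events of the kind in Lemma~\ref{lem:joint}. The good tuples therefore contribute
\[
(L\beta)^m\{1+O(m^2/L)\}\Big\{1-\binom m2\eps+O(m^4\zeta)\Big\}.
\]
Also $|(L\beta)^m-\Lambda^m|\le m(10\Lambda)^{m-1}|L\beta-\Lambda|$. With \eqref{R1} and $1/L\le\zeta$, this proves \eqref{Rm}.

Inserting \eqref{R1} and \eqref{Rm} in \eqref{IE}, we obtain
\[
P(\Sh<k)=e^{-\Lambda}\Big(1-\frac12\eps\Lambda^2\Big)+O(e^{C\Lambda}\Lambda^2\zeta).
\]
Finally, $|e^{-u}-1+u|\le u^2/2$ for $u=\eps\Lambda^2/2$, and \eqref{main} follows.
\end{proof}

To express the error in terms of the design alone, let $\omega\le1/2$ and put
\[
\delta=\omega+\frac{\ell}{n_e},\qquad d^*=5\sqrt{n_e\omega\ell}+24\ell .
\]
By \eqref{ids},
\begin{equation}\label{below}
d\le d^*+1\quad\Longrightarrow\quad \frac k{n_1}\le C\delta,\quad \frac1L\le C\delta,\quad\text{and }\eps\le C\delta\ell\text{ if }d>0 .
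\end{equation}
If $d\ge d^*$, then $z\ge d^2/(d+n_e\omega)\ge\min\{d/2,\,d^2/(2n_e\omega)\}>12\ell$. So Lemma~\ref{lem:one} gives
\begin{equation}\label{above}
d\ge d^*,\ L>2\quad\Longrightarrow\quad k\text{ is regular and }\Lambda(1+z^2)\le C\omega^{-1}e^{-z/6}\le C\omega .
\end{equation}

\begin{cor}\label{cor:p}
Let $\omega\le1/2$ and $\ell^3\le n_e$. For $k$ with $L>2$, put $\widetilde p_k=1-\exp(-\Lambda-\eps\Lambda^2/2)$ if $k$ is regular, and $\widetilde p_k=1$ otherwise. Then
\[
\Big|\frac{P(\Sh\ge k)}{\widetilde p_k}-1\Big|\le C\Big(\omega+\frac{\log(1/\omega)}{n_e}\Big)\qquad\text{whenever }\widetilde p_k\le\tfrac12 .
\]
For the remaining $k$ with $L>2$, the left side is at most $C\delta^c$.
\end{cor}

\begin{proof}
The assumptions give $\delta\le C$ and $(\delta\ell)^2\le C\delta$. Let $k$ be regular. If $d<d^*$, then $\zeta\le C\delta$ by \eqref{below}. If $d\ge d^*$, then $\Lambda\zeta\le\Lambda(1+z^2)\le C\delta$ by \eqref{above}. In both cases the right side of \eqref{main} is at most $C\delta\Lambda e^{C\Lambda}$.

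If $\Lambda\le1$, which holds when $\widetilde p_k\le1/2$, then $\widetilde p_k\ge\Lambda/2$ and the relative error is at most $C\delta$. If $\Lambda>1$, then $\widetilde p_k>1/2$, and \eqref{main} and \eqref{crude} bound the error by $C\min(\delta e^{C\Lambda},e^{-\Lambda/20})\le C\delta^c$. If $k$ is not regular, then $d<d^*$, and the error is at most $e^{-L/32}\le C\delta$.
\end{proof}

\subsection{An extreme value theorem}

We now consider any sequence of designs $(n_0,n_1,\omega)$, with $n_0\le\infty$, along which $\omega\to0$.

\begin{theorem}\label{thm:gumbel}
Let $\omega\to0$, and consider the condition
\begin{equation}\label{cond}
\frac{n_1\omega}{\log(1/\omega)}+\frac{n_1}{n_0}\longrightarrow\infty .
\end{equation}
\begin{enumerate}
\item[(a)] Suppose that \eqref{cond} holds. Let $b$ be the least regular $k$ with $\Lambda_k\le1$, and let $a=b/d_b$. Then
\begin{equation}\label{gumbel}
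P\Big(\frac{\Sh-b}{a}\le x\Big)\longrightarrow\exp(-e^{-x}),\qquad x\in\mathbb R .
\end{equation}
\item[(b)] If \eqref{cond} fails, no affine normalization of $\Sh$ converges to a continuous distribution. In particular, there is no generalized extreme value limit.
\item[(c)] If $n_e\omega/\ell^3\to\infty$, then \eqref{gumbel} also holds with
\[
a=\sqrt{\frac{\mu(1+\kappa)}{2\ell}},\qquad b=\mu+a\Big(2\ell+\frac12\log\frac\ell\pi\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with two observations. First, suppose that $\delta\to0$. Since $d_k$ increases in steps of $q\le1$, the least $k$ with $d_k\ge d^*$ has $d_k\le d^*+1$. By \eqref{below} it eventually satisfies $k\le n_1$ and $L>2$, and by \eqref{above} it is regular with $\Lambda_k\to0$. So the threshold $b$ of part (a) exists, and
\begin{equation}\label{bfacts}
d_b\le C(\sqrt{\mu\ell}+\ell),\qquad b=(1+\kappa)d_b+\mu-\kappa,\qquad \frac b{n_1}\to0,\qquad d_bh_b\le\frac1{L_b}\to0 .
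\end{equation}
Second, $h_k=\binom{n_1}{k}\binom{n_0}{r-1}/\binom N{k+r-1}$, a formula that we also use for $k=0$. It gives
\begin{equation}\label{ratio}
\frac{h_{k+1}}{h_k}=\frac{n_1-k}{N-k-r+1}\cdot\frac{k+r}{k+1}=1-\frac{d_k+q(1-\omega)+1/N}{(k+1)(1-1/L_k)} .
\end{equation}
Both factors in the middle expression are nonincreasing in $k$, so $(h_k)$ is log-concave. Log-concavity and the last expression remain valid for $n_0=\infty$.

\emph{Proof of (a).} Eventually $\mu\ge1$ or $\kappa\ge1$. Since $\omega\ge1/n_0$, in either case $1/\omega\le\min(n_0,n_1)\le2n_e$. Hence $\delta\ell\to0$, so \eqref{bfacts} holds and $\eps_b\to0$. Moreover,
\[
a=1+\kappa+\frac{\mu-\kappa}{d_b}\longrightarrow\infty .
\]
Indeed, $\mu\ge\kappa$, and along any subsequence with $\kappa$ bounded we have $\mu/\ell\to\infty$ and so $d_b=o(\mu)$.

We next show that $z_b\to\infty$. Otherwise, pass to a subsequence on which $z_b$ is bounded and $d_b$ either tends to infinity or is bounded. In the first case $\sigma_b^2=bq(1-1/a)\asymp d_b^2$ by \eqref{reg}. Then \eqref{lochyp} gives $d_bh_b\ge c$, contrary to \eqref{bfacts}. In the second case $bq\le40d_b^2$ is bounded while $b\ge a/4\to\infty$. So $q\to0$, and $wq=\sigma_b^2/p$ is bounded. Then
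\[
4d_bh_b\ge H_b\ge P(T=w)=\prod_{i=0}^{w-1}\Big(1-\frac{n_0}{N-i}\Big)\ge(1-2q)^w\ge c,
\]
which is again a contradiction. Thus $z_b\to\infty$, and also $d_b\ge z_b\to\infty$.

Fix $M>0$ and let $|k-b|\le Ma$. Then $|k/b-1|\le M/d_b$ and $|d_k/d_b-1|\le M/z_b$. So, uniformly in this range, $k\sim b$, $d_k\sim d_b$ and $L_k\sim L_b$. By \eqref{ratio}, $h_{k+1}/h_k=1-\{1+o(1)\}/a$ uniformly. Hence
\[
\frac{L_kd_kh_k}{L_bd_bh_b}=\exp\Big\{-\frac{k-b}{a}+o(1)\Big\}.
\]
By \eqref{tail}, $H_k\to0$. So these $k$ are regular, and $\Lambda_k\sim L_kd_kh_k$ by \eqref{reg}. In particular, $\Lambda_{b-1}>1\ge\Lambda_b$ and $\Lambda_{b-1}\sim\Lambda_b$, so $\Lambda_b\to1$. For $k=\lfloor b+ax\rfloor+1$ we now have $\Lambda_k\to e^{-x}$, $\eps_k\to0$ and $k/n_1\to0$. Theorem~\ref{thm:main} gives \eqref{gumbel}.

\emph{Proof of (b).} Pass to a subsequence on which $\mu/\ell$ and $\kappa$ are bounded. Convergence to a continuous distribution would force the largest atom of $\Sh$ to tend to zero. We show that it does not.

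Two given cases are separated by fewer than $r$ controls with probability at most $2r/(n_0+1)\le2\omega$. Hence $P(\Sh\ge2)\le n_1^2\omega$. If $n_1^2\omega\le1/2$ infinitely often, there is an atom of mass at least $1/2$ at $1$ infinitely often. Otherwise $n_1\to\infty$, $n_e\asymp n_1$ and $\ell\le\log(2n_1^2)$. Then $\delta\to0$, and \eqref{bfacts} and \eqref{ids} give
\[
b\le C\ell,\qquad h_b\le4/L_b\le4\omega(1+d_b)\le C\omega\ell .
\]
If the first $k+r-1$ labels contain at least $k$ ones and the first $k+r$ contain at most $k$, then the former contain exactly $k$. Thus $H_k-H_{k+1}\le h_k$, where $H_0=1$. It follows that $\sum_{k<b}h_k\ge7/8$, so some $k<b$ has $h_k\ge c/\ell$. By log-concavity, eventually
\[
\frac{h_{k+1}}{h_k}\le(C\omega\ell^2)^{1/b}\le e^{-c}\qquad\text{for all }k\ge b .
\]
The sequence $H_k$ is nonincreasing, so for fixed $j$ the threshold $b+j$ is eventually regular. We have $L_{b+j}\le L_b$ and $d_{b+j}\le(1+4j)d_b$. By \eqref{crude} and \eqref{reg},
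\[
P(\Sh\ge b+j)\le50(1+4j)e^{-cj}.
\]
Fix $j$ so that this is at most $1/50$. By the minimality of $b$, either $b=1$, or $H_{b-1}\ge1/8$, or $b-1$ is regular with $\Lambda_{b-1}>1$. In each case $P(\Sh\ge b-1)\ge1-e^{-1/20}>1/25$. So one of the values $b-1,\dots,b+j-1$ has probability at least $1/\{50(j+1)\}$.

\emph{Proof of (c).} With the constants of part (c), put $k=\lfloor b+ax\rfloor+1$ and
\[
u=\frac{2\ell+\frac12\log(\ell/\pi)+x}{\sqrt{2\ell}} .
\]
By \eqref{ids}, $d=u\sqrt{n_e\omega}+O(1)$ and $\sigma^2=n_e\omega+p(d-1)$. Since $\ell^3=o(n_e\omega)$, it follows that
\[
d^2/\sigma^2=u^2+o(1),\qquad d^3/\sigma^4\to0,\qquad 1/L\sim k/n_1\sim\omega,\qquad z\sim2\ell,\qquad \eps\sim2\omega\ell .
\]
So $k$ is regular by \eqref{tail}. By \eqref{lochyp}, $\Lambda\sim Ldh\sim\omega^{-1}ue^{-u^2/2}/\sqrt{2\pi}\to e^{-x}$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{remark}[The theorem of Duwage and Wu]
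\citet{DW} take $n_0=\infty$ and also consider a grid of window positions with spacing $\Delta$. They assume that $\omega\to0$, $\mu\to\infty$, $n_1\omega^2\to0$, $n_1^2\Delta\to0$ and $\log(1/\Delta)=o(\mu^{1/3})$. Eventually $2\ell\le2\log n_1\le\log(1/\Delta)$, so Theorem~\ref{thm:gumbel}(c) applies to $S$. Their grid statistic equals $S$ unless some $U_j$ exceeds $1-\Delta$ or two of the $U_j$ are at a distance in $(\omega-\Delta,\omega]$. This has probability at most $n_1^2\Delta$. Their theorem therefore follows, without the assumption $n_1\omega^2\to0$. In this range our constants are those of the classical Gaussian theory \citep{Pickands}.

The particular constants in their proof need to be replaced. That proof centers at $\mu+\{1+o(1)\}\sqrt{2\mu\log(1/\Delta)}$ and uses a scale $o(\sqrt\mu)$, whereas $S=\mu+\{1+o_P(1)\}\sqrt{2\mu\ell}$. With those constants the normalized statistic tends to $-\infty$, so the extremal index on such a fine grid is zero.
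\end{remark}

\begin{remark}[The second-order term]
At $k=\lfloor b+ax\rfloor+1$ in Theorem~\ref{thm:gumbel}, we have $\eps\to0$ and $k/n_1=\eps/z=o(\eps)$. Hence \eqref{main} gives
\[
P(\Sh<k)-e^{-\Lambda}\sim-\tfrac12\eps\Lambda^2e^{-\Lambda}
\]
throughout the Gumbel range. In the setting of part (c), the plain Poisson approximation thus has an error of exact order $\omega\log(1/\omega)$. The second-order term reduces it to $O(\omega)$.
\end{remark}

\subsection{The effect of the empirical transformation}

By Theorem~\ref{thm:gumbel}, the oracle statistic has a Gumbel limit exactly when $\mu/\ell\to\infty$. Let $a^\circ$ and $b^\circ$ be its constants from part (a), computed with the same $n_1$ and $\omega$ and with $n_0=\infty$.

\begin{theorem}\label{thm:oracle}
Let $n_0<\infty$, $\omega\to0$ and $\mu/\ell\to\infty$. If $(n_1/n_0)\log(1/\omega)\to\gamma\in[0,\infty]$, then
\[
P\Big(\frac{\Sh-b^\circ}{a^\circ}\le x\Big)\longrightarrow\exp(-e^{\gamma-x}),\qquad x\in\mathbb R,
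\]
where the limit is $0$ for $\gamma=\infty$.
\end{theorem}

\begin{proof}
Let $k=\lfloor b^\circ+a^\circ x\rfloor+1$, $y=k-\mu$ and $h^\circ=B(n_1,k;\omega)$. The proof of Theorem~\ref{thm:gumbel}(a) for $n_0=\infty$ shows that
\[
y=o(\mu),\qquad y^2/\mu\to\infty,\qquad yh^\circ/\omega\to e^{-x}.
\]
Taking logarithms in the last relation and using \eqref{locbin}, we get $y^2\sim2\mu\ell$.

For the two-sample statistic at the same $k$, we have $d=qy+p$ and $w=N\omega+y-1$. So $1/L\sim k/n_1\sim\omega$. Also
\[
\frac h{h^\circ}=\frac{B(n_0,r-1;\omega)}{B(N,w;\omega)}=\frac{n_0-r}{n_0-r+1}\cdot\frac{B(n_0,r;\omega)}{B(N,w;\omega)} .
\]
Since $y^2/(2N\omega)\sim p\ell$, \eqref{locbin} gives
\begin{equation}\label{hh}
\log\frac h{h^\circ}=-\frac12\log q+\{1+o(1)\}p\ell+O(1/r)+o(1).
\end{equation}

Suppose that $\gamma<\infty$. Then $q\to1$, $p\ell\to\gamma$, $r=\mu/\kappa\to\infty$ and $d\sim y$. Hence $z\to\infty$, $k$ is regular, $\eps\to0$, and $\Lambda\sim Ldh\to e^{\gamma-x}$. The result follows from \eqref{main}.

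Suppose that $\gamma=\infty$, so that $p\ell\to\infty$. Along terms for which $k$ is not regular, $P(\Sh<k)\le e^{-L/32}\to0$. For regular $k$, we have $d\ge qy$ and $d\ge\sqrt{kq/40}\ge cy\sqrt{q/\ell}$. By \eqref{hh},
\[
\Lambda\ge Ldh\ge c\max(q^{1/2},\ell^{-1/2})\,e^{p\ell/2}.
\]
This tends to infinity, as one sees by considering $p\le1/2$ and $p>1/2$ separately. Then \eqref{crude} gives $P(\Sh<k)\to0$.
\end{proof}

\begin{remark}
A test of nominal level $\alpha_0$ that compares $\Sh$ with the oracle critical value has limiting size $1-(1-\alpha_0)^{\exp(\gamma)}$. By passing to subsequences, its limiting size is $\alpha_0$ if and only if $n_1\log(1/\omega)/n_0\to0$. Having $n_0/n_1\to\infty$ is not enough.
\end{remark}

\subsection{Permutation test}

By \eqref{dual}, $\Sh$ depends on the data only through the labels. Its permutation distribution is therefore the null distribution studied above. If the observed value is $k$, then $\widetilde p_k$ approximates the $p$-value based on all $\binom N{n_1}$ relabelings, with the relative error in Corollary~\ref{cor:p}. By \eqref{Lambda}, computing it takes one hypergeometric probability and one hypergeometric tail.

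For a test at level $\alpha_0\le1/2$, take the least regular $k$ with $\widetilde p_k\le\alpha_0$, if there is one, and reject when $\Sh\ge k$. Under the assumptions of Corollary~\ref{cor:p}, the size is at most $\alpha_0(1+C\delta)$, uniformly in $\alpha_0$. This covers the very small levels that arise after a multiplicity correction, where simulation would need many relabelings.

\section{Application to Copy Number Variation Detection}

The sequence analyzed by \citet{DW} has $n_0=15193$ and $n_1=16452$, so $\kappa\approx1.08$ and $n_e\approx7899$. For their three window sizes, the quantities in our conditions are approximately as follows.
\[
\begin{array}{c|ccc}
\omega & \mu/\ell & \kappa\ell & n_e\omega/\ell^3\\ \hline
0.005 & 16 & 5.7 & 0.3\\
0.0075 & 25 & 5.3 & 0.5\\
0.01 & 36 & 5.0 & 0.8
\end{array}
\]
The values of $\mu/\ell$ are consistent with the Gumbel range \eqref{cond}. The values of $\kappa\ell$ are far from zero, so Theorem~\ref{thm:oracle} argues against critical values computed for uniform points. The last column is not large, which favors \eqref{main} over the constants of Theorem~\ref{thm:gumbel}(c). These observations do not invalidate the two procedures of Duwage and Wu, which obtain critical values from the transformed data or by permutation.

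\section{Summary and Discussion}

Each tail event of the empirically transformed scan statistic is a scan event for a binary sequence with a fixed number of ones. This representation leads to a single approximation for sparse and dense windows and for all ratios of the sample sizes. It identifies the full range of the Gumbel limit for shrinking windows, and the exact condition under which the control sample can be treated as a known baseline.

The results concern the null distribution for one window size and assume that there are no ties. We have not evaluated the constant in \eqref{main} numerically, and we report no simulations. Thresholds for which $k+r-1$ is at least half of the pooled sample size are outside Theorem~\ref{thm:main}. We also do not address the consistency of the likelihood-based extreme value fit of \citet{DW}.

\end{document}
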